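# From Geometric to Functional Margins in Multi-Category Classification: The Limits of Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The VC theory of multi-class support vector machines (M-SVMs) controls their risk through the ratio of the norm of the weights to the functional margin. With two categories, a geometric margin ρ makes this ratio at most 1/ρ. We determine how small the choice of a kernel can make it with Q ≥ 3 categories.

The data lie in the unit ball of ℓ₂, with no bound on their dimension, and are linearly separable with geometric margin ρ ≤ c/Q², where c is an absolute constant. Up to factors 2^{O(Q)}, the worst-case ratio of the best kernel is

$$\rho^{-(Q-1)}\left(Q\log_2\frac{1}{\rho Q^2}\right)^{-2(Q-2)}.$$

The lower bound holds for every kernel and is exponential in Q. The upper bound is attained by one explicit kernel.

The trained machines meet the same obstacle. On a single separable distribution, the machine of Crammer and Singer has a risk above an absolute constant for all dot product kernels and all regularization parameters simultaneously. This holds with probability 3/4 at each sample size between order Q² and the square of the lower bound. For ρ ≤ c/Q⁵, the machine of Weston and Watkins likewise has risk Ω(1/Q), from sample sizes of order Q⁶ up to the same limit.

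**Keywords:** multi-class SVMs, geometric margin, functional margin, lower bounds, Chebyshev polynomials, model selection

## 1. Introduction

Guermeur (2007) derived a guaranteed risk for large margin multi-category classifiers and applied it to the M-SVMs. His Theorem 48 bounds their margin Natarajan dimension at scale γ by

$$\binom Q2\left(\frac{\Lambda_w\Lambda_{\Phi(\mathcal X)}}{\gamma}\right)^2, \tag{1}$$

where $\Lambda_w$ bounds the norms of the weight vectors and $\Lambda_{\Phi(\mathcal X)}$ those of the data in the feature space. He interprets (1) as the number of separating hyperplanes times the capacity of one of them, and proposes the guaranteed risk as a criterion for selecting the soft margin parameter and the kernel parameters. The dependence on Q has since been much improved (Lei et al., 2015; Guermeur, 2017, 2020; Musayeva et al., 2019). For kernel machines, these bounds still involve the ratio appearing in (1).

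Suppose that every separating hyperplane does have a large margin, in the sense that all examples lie at distance more than ρ from the decision boundaries of an affine classifier. How small can that ratio be made by a good choice of kernel?

It is known that geometric and functional margins differ when Q ≥ 3. This observation motivates the machines of Tatsumi and Tanino (2014); see also Nie et al. (2024). Diakonikolas et al. (2026) showed that the multi-class perceptron can fail on noiseless Gaussian data. These works give no lower bound for arbitrary kernels, and there is reason to expect help from kernels. The polynomials of Klivans and Servedio (2008) yield a ratio $Q^{O(\rho^{-1/2})}$, and Beygelzimer et al. (2019) used a kernel to turn a multi-class functional margin into one-against-all margins. General limitations of kernels are known for dichotomies (Ben-David et al., 2002; Linial and Shraibman, 2009; Daniely et al., 2014). In our problem, however, every pair of categories is separated by a hyperplane with margin ρ.

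We answer the question for ρ ≤ c/Q², in the worst case over the dimension and up to factors $2^{O(Q)}$. For fixed Q, the best ratio has exact order

$$\rho^{-(Q-1)}\big/\ln^{2(Q-2)}(1/\rho).$$

For Q of order $\rho^{-1/2}$, it is $\exp(\Theta(\rho^{-1/2}))$. We then show that, for dot product kernels, two standard M-SVMs actually need a sample size of the order of the square of the lower bound. For them, no refinement of the guaranteed risk can remove this dependence.

Section 2 states the main result. Section 3 establishes the linear relation on which both lower bounds rest. Sections 4 and 5 prove the two halves of the main result. Section 6 deals with trained machines and model selection, and Section 7 concludes. The technical lemmas are in the appendix.

## 2. Geometric and Functional Margins

### 2.1 Definitions

Let $\mathcal X$ be the closed unit ball of ℓ₂. The categories are $1,\dots,Q$, and a labelled set need not use all of them.

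**Definition 1 (Geometric margin)** *A set $S\subset\mathcal X\times[\![1,Q]\!]$ is* ρ-separable *if there are affine functions $g_k=\langle v_k,\cdot\rangle+o_k$ such that*

$$\forall (x,y)\in S,\ \forall l\ne y,\qquad g_y(x)-g_l(x)>\rho\,\|v_y-v_l\|.$$

In other words, the closed ball of radius ρ about each example is assigned to its category.

Let κ be a positive semidefinite kernel on $\mathcal X$ with feature map Φ, normalized so that $\kappa(x,x)\le1$. No regularity is assumed. An M-SVM computes functions $h_k=\langle w_k,\Phi(\cdot)\rangle+b_k$. We write $\|\mathbf w\|_\infty=\max_k\|w_k\|$ and $\|\mathbf w\|^2=\sum_k\|w_k\|^2$. The differences $h_y(x)-h_l(x)$, for $l\neq y$, are the *gaps* of h at $(x,y)$. The functional margin is half the smallest gap. An example is misclassified if one of its gaps is nonpositive.

**Definition 2 (Margin ratio)** *Let $\Gamma_\kappa(S)$ be the infimum of $\|\mathbf w\|_\infty$ over the functions h with functional margin at least 1 on S, with $\inf\emptyset=\infty$. Set*

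$$\Gamma_\kappa(Q,\rho)=\sup_{S\text{ finite and }\rho\text{-separable}}\Gamma_\kappa(S),\qquad \Gamma^*(Q,\rho)=\inf_\kappa\Gamma_\kappa(Q,\rho).$$

Thus $\Gamma_\kappa(S)$ is the best value of $\Lambda_w/\gamma$ compatible with a zero empirical margin risk on S. Imposing the usual constraint $\sum_kh_k=0$ multiplies it by at most 2.

### 2.2 Main Result

**Hypotheses 3** *We assume $Q\ge3$ and $0<\rho\le2^{-40}Q^{-2}$, and set*

$$L=\log_2\frac1{\rho Q^2},\qquad \Gamma_0=\rho^{-(Q-1)}(QL)^{-2(Q-2)}.$$

The numerical constants in this paper have not been optimized.

**Theorem 4** *Let $\kappa^*(x,x')=1/(2-\langle x,x'\rangle)$. Under Hypotheses 3,*

$$2^{-9Q}\,\Gamma_0\ \le\ \Gamma^*(Q,\rho)\ \le\ \Gamma_{\kappa^*}(Q,\rho)\ \le\ 2^{22Q}\,\Gamma_0 .$$

This theorem is the conjunction of Propositions 8 and 9.

## 3. A Linear Relation Between the Gaps of a Decision List

Our hard examples are decision lists with one category per rule. Lists with alternating binary outputs are a classical source of exponential weights (Beigel, 1994; Buhrman et al., 2007; Thaler, 2016). Giving each rule its own category preserves a large geometric margin.

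### 3.1 Definitions

**Lemma 5** *Let $\eta_2,\dots,\eta_Q$ be affine functions with gradients of norm 1, and let $\rho'>\rho$. Consider points of $\mathcal X$ satisfying $|\eta_k(x)|\ge\rho'$ for all k. Label each one with the largest k such that $\eta_k(x)>0$, or with 1 if there is none. The resulting set is ρ-separable.*

**Proof** Take $g_1=0$ and $g_k=M^k\eta_k$. Let x have label y, let $l\ne y$, and let $k=\max(y,l)$. As $M\to\infty$, the ratio $(g_y(x)-g_l(x))/\|v_y-v_l\|$ tends to $|\eta_k(x)|$, uniformly in x. ■

Under Hypotheses 3, set

$$\theta=3\rho,\qquad d=\lceil QL\rceil,\qquad a=2^9\rho Q^2L^2=2^9L^22^{-L},\qquad K=\frac1{32\rho\,a^{Q-2}}=2^{13-9Q}\Gamma_0 .$$

Since $L\ge40$, we have $a\le2^{-19}$. Since $Q^2\le 2^{9(Q-2)}$, we also have

$$2^{-d}\le\rho Q^2\,2^{-(Q-2)L}\le\rho\,a^{Q-2}. \tag{2}$$

A *type* is a vector $t=(t_2,\dots,t_Q)\in\mathbb R^{Q-1}$ with no coordinate in $(0,\theta)$. Its label $y(t)$ is the largest k such that $t_k\ge\theta$, or 1 if there is none. The canonical basis is denoted by $e_2,\dots,e_Q$.

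**Definition 6 (Gap and jump functionals)** *For a Q-tuple f of functions, a type t and $l\ne y(t)$, let*

$$G_{t,l}(f)=f_{y(t)}(t)-f_l(t).$$

*A* node of level *$k\in[\![2,Q]\!]$ is a pair $(t,k)$, where t is a type with $t_j=0$ for all $j\ge k$. Its jump functional is*

$$J_{t,k}=G_{t,k}+G_{t+\theta e_k,\,y(t)}.$$

Thus $J_{t,k}(f)$ is the increment of $f_k-f_{y(t)}$ between t and $t+\theta e_k$.

### 3.2 Main Lemma

The next lemma exhibits a positive combination of gaps that nearly vanishes on bounded holomorphic functions. Such functions therefore cannot have all their gaps large.

**Lemma 7** *Under Hypotheses 3, there is a nonzero, finitely supported family of weights $\nu_{t,l}\ge0$, on types with $\|t\|_1\le1/4+2\theta$, with the following properties.*

1. *The total weight $|\nu|$ is at most $2a$. If $\nu(k)$ denotes the weight of the pairs $(t,l)$ with $k\in\{y(t),l\}$, then $\nu(k)\le2a^{k-2}$ for $k\ge3$.*
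2. *Suppose that each $f_k$ is the sum of a constant and of a function that is holomorphic and bounded by W on the open Euclidean ball of radius 3/4 of $\mathbb C^{Q-1}$. Then*

$$\Big|J_{0,2}(f)+\sum_{t,l}\nu_{t,l}G_{t,l}(f)\Big|\le\frac WK. \tag{3}$$

**Proof** We first derive an exact identity for tuples of polynomials of degree at most d. Lemma 12 provides points $s_j\in[-1/8,0]$ and coefficients $\mu_j$ such that

$$U(\theta)-U(0)=\sum_j\mu_jU(s_j)$$

for every univariate polynomial U of degree at most d. Set $c_s=-\mu_j$ for $s=s_j$ and for $s=\theta-s_j$. The estimate of Lemma 12 and the inequality $d\le1.01\,QL$ give

$$\sum_s|c_s|e^{8d|s|}\le80d^2\theta\,(1+e^{8d\theta})\le a. \tag{4}$$

Let $(t,k)$ be a node with $k<Q$. Define

$$U(s)=(f_{y(t)}-f_{k+1})(t+se_k),\qquad V(s)=(f_k-f_{k+1})(t+se_k).$$

Then $J_{t,k}(f)=U(0)-U(\theta)+V(\theta)-V(0)$. The label of $t+se_k$ is $y(t)$ for $s\le0$ and k for $s\ge\theta$. Applying Lemma 12 to U and to $V(\theta-\cdot)$ therefore gives

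$$J_{t,k}=\sum_sc_s\,G_{t+se_k,\,k+1}.$$

In each term with $c_s>0$, write $t'=t+se_k$ and substitute $G_{t',k+1}=J_{t',k+1}-G_{t'+\theta e_{k+1},\,y(t')}$. We obtain

$$J_{t,k}+\sum_s|c_s|\,G^{(s)}=\sum_{s:\,c_s>0}c_s\,J_{t+se_k,\,k+1}, \tag{5}$$

where each $G^{(s)}$ is a gap functional whose two categories are at most $k+1$.

Start from the node $(0,2)$ and apply (5) repeatedly to the jumps on the right-hand side. Stop at the nodes of level Q and at those with $\|t\|_1>1/8$. This produces an identity

$$J_{0,2}+\sum_{t,l}\nu_{t,l}G_{t,l}=\sum_{(t,k)\text{ stopped}}c(t,k)\,J_{t,k},\qquad c(t,k)=\prod_{j=2}^{k-1}c_{t_j}>0. \tag{6}$$

All the points involved have ℓ₁ norm at most $1/4+2\theta$. The family ν is nonzero because the root is expanded and the $\mu_j$ are not all zero.

By (4), the nodes of level k have total weight at most $a^{k-2}$. Their expansion creates gaps of total weight at most $a^{k-1}$, involving only categories up to $k+1$. Summing over the levels proves the first property.

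Again by (4), the nodes of level k with $\|t\|_1>1/8$ have total weight at most $e^{-d}a^{k-2}$. Such nodes exist only for $k\ge3$. Hence the stopped nodes have total weight at most $a^{Q-2}+e^{-d}\le1$.

Now let f be as in the second property. Jumps vanish on constant tuples, so by (6) the left-hand side of (3) does not depend on the additive constants. We may thus assume $|f_k|\le W$. On the ball of radius 3/8, Cauchy's estimates give two facts:

- $f_k$ differs from its Taylor polynomial of degree d by at most $2^{-d}W$. Hence (6) holds for f up to an error of $10\cdot2^{-d}W$.
- The partial derivatives of $f_k$ are bounded by $8W/3$. Hence every jump in (6) has modulus at most $16\rho W$.

By (2), the left-hand side of (3) is at most

$$\big(10\cdot2^{-d}+16\rho(a^{Q-2}+e^{-d})\big)W\le27\rho\,a^{Q-2}W\le W/K.\qquad■$$

### 3.3 Discussion

Each category beyond the second contributes a factor a in (6). Letting all $Q-1$ coordinates vary freely inside the unit ball would require intervals of length $Q^{-1/2}$, which would cost a factor $\sqrt Q$ per category. The exponential weight in (4) avoids this loss. Bun and Thaler (2017) use decaying dual witnesses for a similar purpose.

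## 4. Lower Bound for Arbitrary Kernels

To apply Lemma 7 to an irregular kernel, we hide the decision list in random directions and average the corresponding classifiers. Related averaging arguments appear in Linial and Shraibman (2009) and Daniely et al. (2014).

**Proposition 8** *Under Hypotheses 3, every kernel with $\kappa(x,x)\le1$ on $\mathcal X$ satisfies $\Gamma_\kappa(Q,\rho)\ge4K\ge2^{-9Q}\Gamma_0$.*

**Proof** Suppose that $\Gamma_\kappa(Q,\rho)<W<\infty$. For an integer N and $u=(u_2,\dots,u_Q)\in(\{-1,1\}^N)^{Q-1}$, let

$$\eta_k(x)=\langle u_k,x\rangle/\sqrt N-\theta/2.$$

Let $S_u$ consist of the points $x\in N^{-1/2}\{-1,1\}^N$ such that $|\eta_k(x)|\ge3\theta/8$ for all k, labelled as in Lemma 5. This set is ρ-separable. There is thus a function $h^u$ with $\|\mathbf w^u\|_\infty\le W$ whose gaps on $S_u$ are at least 2.

Let $\mathcal T$ be the finite set of types involved in (3). Call u *bad* if some label $y(t)$, with $t\in\mathcal T$, is missing from $S_u$. For bad u, replace $h^u$ with 0.

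Draw u uniformly. Given u and a vector t with $\|t\|_1\le1$, draw independent signs $\zeta_i$ with means $\sum_jt_ju_{j,i}$. Set $X=\zeta/\sqrt N$ and

$$f_k(t)=\mathbb E\,h^u_k(X).$$

*The gaps of f are large.* Let $t\in\mathcal T$. The variable $\langle u_k,X\rangle/\sqrt N$ is an average of N independent signs with mean $t_k$. With probability tending to 1 as $N\to\infty$, the point X therefore belongs to $S_u$ and has label $y(t)$. In particular, the probability that u is bad tends to 0.

If u is not bad, $h^u_{y(t)}-h^u_l$ is at least 2 at some point, and hence at least $2-4W$ everywhere. It follows that $G_{t,l}(f)\ge2-o(1)$ for all $t\in\mathcal T$ and $l\ne y(t)$.

*The functions $f_k-\mathbb Eb^u_k$ are bounded on the complex unit ball.* Write the Fourier expansion

$$\Phi(\zeta/\sqrt N)=\sum_{I\subset[\![1,N]\!]}\hat\Phi(I)\prod_{i\in I}\zeta_i,\qquad\text{with}\quad\sum_I\|\hat\Phi(I)\|^2\le1.$$

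Setting $\omega_{I,t}(u)=\prod_{i\in I}\sum_jt_ju_{j,i}$, we get

$$f_k(t)-\mathbb Eb_k^u=\sum_I\big\langle\mathbb E[w^u_k\,\omega_{I,t}(u)],\hat\Phi(I)\big\rangle .$$

This is a polynomial in t. For complex t with $\|t\|_2\le1$, the functions $\omega_{I,t}$ are pairwise orthogonal and have $L_2$ norms $\|t\|_2^{|I|}\le1$. Bessel's inequality gives

$$\sum_I\|\mathbb E[w_k^u\,\omega_{I,t}(u)]\|^2\le W^2.$$

By the Cauchy-Schwarz inequality, the polynomial has modulus at most W.

Lemma 7 now yields $4-o(1)\le W/K$. Letting N tend to infinity concludes the proof. ■

## 5. A Kernel Attaining the Lower Bound

The kernel $\kappa^*$ is, up to normalization, that of Shalev-Shwartz et al. (2011). Our construction applies a monotone polynomial to differences of scores. This preserves their order, magnifies the small gaps, and keeps the winning score bounded. We do this once for each scale present among the vectors $v_k$. The hierarchy of scales and the accounting of its diameters follow an idea of Indyk and Wagner (2017).

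### 5.1 Upper Bound

**Proposition 9** *Under Hypotheses 3, let S be ρ-separable, finite or not. With the kernel $\kappa^*$, there is a function h with $\mathbf b=0$, functional margin at least 1 on S, and $\|\mathbf w\|_\infty\le2^{22Q}\Gamma_0$.*

**Proof** Let g be as in Definition 1. We first consider only the categories that occur in S. For two of them, $g_k-g_l$ changes sign on $\mathcal X$. Consequently,

$$v_k\ne v_l\qquad\text{and}\qquad|o_k-o_l|\le\|v_k-v_l\|. \tag{7}$$

*The hierarchy.* For $i\in\mathbb Z$, join k and l when $\|v_k-v_l\|\le2^i$, and let $\Pi_i$ be the partition into connected components. Set

$$m_i=|\Pi_{i-1}|-|\Pi_i|,\qquad D_i=\sum_{i'\le i}m_{i'}2^{i'}.$$

Building a spanning forest scale by scale shows that each block of $\Pi_i$ has diameter at most $D_i$. Moreover,

$$\sum_i2^{-i}D_i=2\sum_im_i\le2(Q-1).$$

Let $i_0>\dots>i_{Z-1}$ be the indexes with $m_i\ge1$, so that $Z\le Q-1$. We call $\Pi_{i_j}$ the partition of rank j and set $N_j=2^{-i_j}D_{i_j}\ge1$.

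For a block A of rank j, let $R_A$ be obtained by removing from A one largest block of $\Pi_{i_j-1}$ contained in it. Let $r_j\ge1$ be the largest value of $|R_A|$ at rank j. The inequality $x\le e^{x/e}$ and Lemma 15 give

$$\prod_j17\,r_jN_j\le\big(17\cdot3\cdot e^{2/e}\big)^{Q-1}\le107^{Q-1}. \tag{8}$$

*The scores of one rank.* For $0\le j\le Q-2$, let $n_j=\max(1,\lceil jL/18\rceil)$. Then

$$\rho n_j^2\le L^22^{-L}\le2^{-L/2}. \tag{9}$$

Let $\psi_n$ be the polynomial of Lemma 14. For k in a block A of rank j, define

$$f^j_k=-\sum_{k'\in R_A}\psi_{n_j}\!\left(\frac{g_{k'}-g_k}{2D_{i_j}}\right).$$

By (7), the arguments of $\psi_{n_j}$ lie in $[-1,1]$ on $\mathcal X$. By Lemmas 13 and 14, the norm of $f^j_k$ in the Hilbert space of $\kappa^*$ is at most $r_j2^{9n_j}$.

Fix $(x,y)\in S$ and $l\ne y$. Three estimates hold at x.

- At every rank, $f^j_y\ge-r_j$ and $f^j_l\le0$. Indeed, the arguments in $f^j_y$ are nonpositive, and $\psi_{n_j}$ is nonnegative on $[-1,1]$.
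- If y and l share a block of rank j, then $f^j_y\ge f^j_l$ term by term, since $\psi_{n_j}$ is nondecreasing.
- If j is the largest rank at which they share a block A, then $f^j_y-f^j_l\ge\rho n_j^2/(16N_j)$.

To prove the last estimate, note that y and l lie in different blocks of $\Pi_{i_j-1}$. One of them thus belongs to $R_A$, and $\|v_y-v_l\|>2^{i_j-1}$. Hence

$$\tau=\frac{g_y(x)-g_l(x)}{2D_{i_j}}\ge\frac\rho{4N_j}.$$

The difference $f^j_y-f^j_l$ is a sum of nonnegative terms, one of which is $\psi_{n_j}(\tau)-\psi_{n_j}(0)$ or $\psi_{n_j}(0)-\psi_{n_j}(-\tau)$. By (9), $\rho/(4N_j)\le1/(8n_j^2)$. The bound on the derivative in Lemma 14 then gives the estimate.

*Combining the ranks.* Set $B_Z=1$ and, for decreasing j,

$$\lambda_j=\frac{16N_jB_{j+1}}{\rho n_j^2},\qquad B_j=B_{j+1}+\lambda_jr_j .$$

Let $f_k=\sum_j\lambda_jf^j_k$. With j as in the third estimate,

$$f_y(x)-f_l(x)\ge B_{j+1}-\sum_{j'>j}\lambda_{j'}r_{j'}=1.$$

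We also have $f_y(x)\ge1-B_0$. Giving the constant score $-B_0$ to the categories absent from S thus keeps all gaps at least 1.

By (8) and (9),

$$B_j\le107^{Q-1}\prod_{j'=j}^{Q-2}(\rho n_{j'}^2)^{-1},\qquad 2^{9n_j}\le2^{9+jL/2}\le2^9\prod_{j'<j}(\rho n_{j'}^2)^{-1}.$$

The norm of $f_k$ is at most $\sum_jB_j2^{9n_j}$, or $\sqrt2B_0$ for an absent category. Both quantities are at most

$$(Q-1)\,2^9\,107^{Q-1}\rho^{-(Q-1)}\prod_{j=1}^{Q-2}n_j^{-2}.$$

Finally,

$$\prod_{j=1}^{Q-2}n_j\ge(Q-2)!\,(L/18)^{Q-2}\ge(QL/147)^{Q-2}.$$

Since $(Q-1)2^{10}107^{Q-1}147^{2(Q-2)}\le2^{22Q}$, the function $h=2f$ has the required properties. ■

### 5.2 Discussion

The following corollary describes three regimes. The upper bound in the last one is the construction of Klivans and Servedio (2008), which we include for completeness.

**Corollary 10**

1. *For fixed $Q\ge3$ and $\rho\to0$, $\Gamma^*(Q,\rho)=\Theta\big(\rho^{-(Q-1)}\ln^{-2(Q-2)}(1/\rho)\big)$.*
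2. *Under Hypotheses 3, $2^{QL/3}\le2^{-9Q}\Gamma_0\le\Gamma^*(Q,\rho)\le2^{2QL}$.*
3. *If $\rho\le2^{-44}$ and $Q\ge2^{-20}\rho^{-1/2}$, then $\ln\Gamma^*(Q,\rho)$ is $\Omega(\rho^{-1/2})$ and $O(\rho^{-1/2}\ln Q)$.*

**Proof** The first claim is immediate from Theorem 4. The second follows from $L\ge40$ and

$$\log_2\Gamma_0=(Q-2)(L-2\log_2L)+L+2\log_2Q.$$

The quantity $\Gamma^*$ is nondecreasing in Q. The lower bound of the third claim is therefore the second claim applied with $\lfloor2^{-20}\rho^{-1/2}\rfloor$ categories.

For the upper bound, let $T_n$ be the Chebyshev polynomial of degree $n=\lceil\rho^{-1/2}\log_2(2Q)\rceil$. On the categories that occur, set

$$f_k=-\sum_{l\ne k}T_n\!\left(1+\frac{g_l-g_k}{2\|v_l-v_k\|}\right)^2,$$

and give the others the score $-Q$. The score of the true category is at least $1-Q$. The other scores are at most $-Q$, since $T_n(1+\rho/2)\ge\frac12(1+\sqrt\rho)^n\ge Q$. By Lemma 13, all norms are at most $\sqrt2\,Q\,(9/2)^{2n}$. ■

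With three categories already, the best worst-case value of (1) at zero empirical margin risk is thus of order $\rho^{-4}/\ln^4(1/\rho)$. With two categories it is at most $\rho^{-2}$.

## 6. Consequences for Model Selection

A large guaranteed risk does not by itself imply a large risk. In this section we prove that the trained machines do fail.

### 6.1 Lower Bound on the Risk

An M-SVM minimizes

$$\sum_{i=1}^m\ell(y_i,h(x_i))+\lambda\|\mathbf w\|^2,\qquad\lambda>0. \tag{10}$$

We consider two losses, each with or without the offsets $\mathbf b$, and attach a number q to each:

- the loss $\max_{l\ne y}(1-h_y+h_l)_+$ of Crammer and Singer (2001), with $q=1$;
- the loss $\sum_{l\ne y}(1-h_y+h_l)_+$ of Weston and Watkins (1998), with $q=Q-1$.

Centering h preserves these losses and does not increase $\|\mathbf w\|$. A minimizer under the constraint $\sum_kh_k=0$ is therefore also an unconstrained minimizer.

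A *dot product kernel* is a kernel whose restriction to the unit sphere is $\varphi(\langle x,x'\rangle)$, where φ is a power series with nonnegative summable coefficients. The linear, polynomial and Gaussian kernels are examples. So is every continuous rotation-invariant kernel on the sphere of ℓ₂ (Schoenberg, 1942).

**Theorem 11** *Assume Hypotheses 3. For the loss of Weston and Watkins, assume also $\rho\le2^{-40}Q^{-5}$. There is a distribution P on the unit sphere, whose support is finite and ρ-separable without offsets, with the following property. For every m such that*

$$2^{32}q^4Q^2\le m\le2^{-18Q}\,\Gamma_0^2,$$

*with probability at least 3/4 over an m-sample, simultaneously for all dot product kernels and all $\lambda>0$, every minimizer of (10) has a probability of error at least $2^{-14}/q$.*

**Proof** The hypotheses imply $aq^2\le2^{-19}$ and $m\le K^2/64$. Let $p=2^{-13}/q$, so that $\sqrt m\ge8qQ/p$.

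*The distribution.* Draw a type t from one of four groups:

1. with probability $1-3p$, take $t=0$;
2. with probability p, take $t=\theta e_2$;
3. with probability p, draw a pair $(t,l)$ according to $\nu/|\nu|$;
4. with probability p, take $t=\theta e_k$ with k uniform on $[\![2,Q]\!]$.

Let $N=\lceil K^4\rceil$, and extend $e_2,\dots,e_Q$ to an orthonormal family by adding $e_0,\xi_1,\dots,\xi_N$. Draw j uniformly in $[\![1,N]\!]$. The example has label $y(t)$ and description

$$x=\tfrac12e_0+\tau+\sqrt{\tfrac34-\|\tau\|^2}\;\xi_j,\qquad\tau=t-\theta e_2 .$$

Note that $\|\tau\|\le3/8$. We have $t_2-\theta/2=\langle e_2+\theta e_0,x\rangle$, and $t_k-\theta/2=\langle e_k-\theta e_0,x\rangle$ for $k\ge3$. Since $\theta/(2\sqrt{1+\theta^2})>\rho$, the construction of Lemma 5 shows that the support is ρ-separable without offsets.

*Three events that depend neither on the kernel nor on λ.* Let $\mathcal F$ be the reproducing kernel Hilbert space of $(1-\frac43\langle\tau,\tau'\rangle)^{-1}$ on $\{\|\tau\|\le3/8\}$. We regard its elements as functions of t. Its evaluation functionals have squared norm at most 2, and the constant 1 has norm 1.

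Let I index the examples of the third group. Define functionals $\mathcal D_k$ on $\mathcal F$ by

$$\sum_k\mathcal D_k(f_k)=\frac{|\nu|}{pm}\sum_{i\in I}G_{t_i,l_i}(f)-\sum_{t,l}\nu_{t,l}G_{t,l}(f). \tag{11}$$

Each $\mathcal D_k$ is a centered mean of m independent terms, and $\mathbb E\|\mathcal D_k\|^2\le2|\nu|\nu(k)/(pm)$. Lemma 7 gives $\sum_k\sqrt{\nu(k)}\le4\sqrt{2a}$. Hence $\mathbb E\sum_k\|\mathcal D_k\|\le12a/\sqrt{pm}$. Consider the following events:

- the indexes j of the m examples are distinct;
- at most $4pm$ examples are outside the first group, and every category has at least $pm/(2Q)$ examples;
- $\sum_k\|\mathcal D_k\|\le96a/\sqrt{pm}$.

By the union bound, Chebyshev's inequality and Markov's inequality, they fail with probabilities at most $m^2/(2N)$, $5Q^2/(pm)$ and $1/8$ respectively. These sum to less than 1/4. From now on, assume that all three events hold.

*The form of a minimizer.* A constant kernel yields a constant classifier, whose risk is at least p. Otherwise, rescale the kernel and λ so that $\varphi(1)-\varphi(1/4)=1$. The series $\chi(s)=\varphi(1/4+s)-\varphi(1/4)$ has nonnegative coefficients and satisfies $\chi(3/4)=1$. The Gram matrix of the sample has entries

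$$\varphi(1/4)+\chi(\langle\tau_i,\tau_{i'}\rangle)+\sigma_i\delta_{i,i'},\qquad\sigma_i=1-\chi(\|\tau_i\|^2).$$

By convexity of χ, $\sigma_i\in[3/4,1]$.

Let $C=1/(2\lambda)$, and let $\mathbf 1_k$ be the k-th basis vector of $\mathbb R^Q$. The optimality conditions give $w_k=\sum_i\beta_{ik}\Phi(x_i)$, where

$$\beta_i=\sum_{l\ne y_i}\alpha_{il}(\mathbf 1_{y_i}-\mathbf 1_l),\qquad\alpha_{il}\ge0,\qquad A_i:=\sum_{l\neq y_i}\alpha_{il}\le qC.$$

They also give $A_i\ge C$ whenever example i has a gap smaller than 1. If offsets are used, then $\sum_i\beta_i=0$.

On a point of type t whose index j is not in the sample, the machine outputs $F(t)=z+f(t)$, where

$$z=\mathbf b+\varphi(1/4)\sum_i\beta_i,\qquad f(t)=\sum_i\beta_i\,\chi(\langle\tau_i,\tau\rangle).$$

In particular, $F(\theta e_2)=z$. On the i-th training example, it outputs $F(t_i)+\sigma_i\beta_i$.

*A priori bounds.* The eigenvalues of the Gram matrix are at least 3/4. The outputs $\mathbf 1_{y_i}$, which have zero loss, can thus be interpolated with squared norm at most $4m/3$. It follows that $\|\mathbf w\|^2\le4m/3$. The three terms of the Gram matrix are positive semidefinite, so this has two consequences.

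First, $\sum_iA_i^2\le16m/9$.

Second, each $f_k$ has norm at most $2\sqrt m$ in the Hilbert space of the kernel $\chi(\langle\cdot,\cdot\rangle)$. By the Cauchy-Schwarz inequality, $|f_k|\le2\sqrt m$ for complex τ with $\|\tau\|^2<3/4$, a region that contains the ball of Lemma 7. The n-th coefficient of χ is at most $(4/3)^n$, so also $\|f_k\|_{\mathcal F}\le2\sqrt m$.

Let $V_i=\max_{l\neq y_i}(-G_{t_i,l}(F))_+$. This is at most the loss on example i plus $2A_i$. Comparison with $h=0$ bounds the total loss by $qm$. Therefore

$$\sum_iV_i\le qm+8m/3\le4qm. \tag{12}$$

Suppose, for a contradiction, that F classifies both types $0$ and $\theta e_2$ correctly.

*The gap at type 0 is small.* Every category k has an example with $V_i\le8qQ/p\le\sqrt m$. Consequently $0\le z_2-z_k\le5\sqrt m$, and $\|F_k-z_2\|_{\mathcal F}\le7\sqrt m$. Subtracting $z_2$ from every component changes no gap. Combining (3), (11) and (12) then gives

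$$J_{0,2}(F)\le\frac{2\sqrt m}K+\frac{8aq}p+\frac{672\,a}{\sqrt p}\le\frac14+2^{17}aq^2\le\frac12 .$$

Both gaps making up $J_{0,2}(F)$ are positive. Hence $G_{0,2}(F)<1/2$.

*The first group outweighs the others.* For an example of the first group, the training gap between categories 1 and 2 is less than $1/2+2A_i$. Either this gap is below 1, or $A_i>1/4$. In both cases,

$$\beta_{i1}-\beta_{i2}\ge A_i\ge T:=\min(C,1/4).$$

For the other examples, $\beta_{i1}-\beta_{i2}\ge-2A_i$, and the sum of their $A_i$ is at most

$$m\min\big(4pqC,\sqrt{8p}\big)\le mT/8.$$

Thus

$$\sum_i(\beta_{i1}-\beta_{i2})\ge\tfrac34mT-\tfrac14mT>0.$$

With offsets, this contradicts $\sum_i\beta_i=0$. Without offsets, it gives $z_1\ge z_2$, so that $\theta e_2$ is misclassified, which is again a contradiction.

One of the two types is therefore misclassified for every index j outside the sample. The risk is at least $p(1-m/N)\ge p/2$. ■

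### 6.2 Discussion

Theorem 11 holds simultaneously over the kernels and the values of λ. It thus applies to every procedure for selecting among them, including cross-validation, the minimization of a guaranteed risk, and an oracle that knows the true risk.

The distribution itself is easy to learn. Every pair of categories is separable with margin ρ. By the standard leave-one-out bound (Vapnik, 1998), the one-against-one combination of linear hard margin SVMs has expected risk $O(Q^2/(\rho^2m))$. At $\rho=2^{-40}Q^{-2}$, it reaches any fixed risk with $O(Q^6)$ examples. By Corollary 10, the machine of Crammer and Singer still fails with $2^{26Q}$ examples.

The upper limit on m has the right order. Let $B=\sqrt Q\,2^{22Q}\Gamma_0$, and train the machine of Crammer and Singer without offsets, with the kernel $\kappa^*$ and $\lambda=1/(2B^2)$. On any ρ-separable sample, Proposition 9 shows that the optimal value of (10) is at most 1/2. The solution therefore has norm at most B and functional margin at least 1/4. Theorems 40 and 48 of Guermeur (2007) then guarantee any fixed risk with $Q^2B^2$ examples, up to constant and logarithmic factors. For fixed Q, the exponent $2(Q-1)$ of $1/\rho$ that his theory yields can thus be improved neither by a finer analysis nor by another dot product kernel.

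## 7. Conclusions and Open Questions

For $\rho\le2^{-40}Q^{-2}$ and data of unrestricted dimension, we have determined, up to factors $2^{O(Q)}$, the best functional margin that a kernel can guarantee from a geometric margin ρ. Each additional category costs nearly a factor $1/(\rho Q^2)$. Under the hypotheses of Theorem 11, two standard M-SVMs pay the square of this cost in examples.

Three questions remain open. For Q beyond order $\rho^{-1/2}$, our bounds on $\ln\Gamma^*$ differ by a factor $\ln Q$. Theorem 11 is restricted to dot product kernels, whereas Theorem 4 is not. Finally, Theorem 11 does not cover the loss of Lee et al. (2004), although Theorem 4 applies to the functions computed by that machine.

## Appendix A. Technical Lemmas

We write $T_n$ and $U_n$ for the Chebyshev polynomials of the first and second kinds.

**Lemma 12** *Let $d\ge1$ and $0<64d^2\theta\le1/5$. There are distinct points $s_0,\dots,s_{2d}\in[-1/8,0]$ and reals $\mu_j$ such that $U(\theta)-U(0)=\sum_j\mu_jU(s_j)$ for every polynomial U of degree at most d, and*

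$$\sum_j|\mu_j|e^{8d|s_j|}\le80d^2\theta .$$

**Proof** Let $s_j=(\cos(j\pi/(2d))-1)/16$, and let $\mathcal L_j$ be the associated Lagrange polynomials. Set $\omega(s)=(1+8s)^d$. Interpolating $U\omega$ gives the identity, with

$$\mu_j=\mathcal L_j(\theta)\,\omega(s_j)/\omega(\theta)-\delta_{j,0}.$$

We have $0\le\omega(s_j)\le e^{-8d|s_j|}$, $1-8d\theta\le1/\omega(\theta)\le1$ and $\mathcal L_0(\theta)\ge1$. In particular, $|\mu_0|\le\mathcal L_0(\theta)-1+8d\theta$.

The sign of $\mathcal L_j(\theta)$ is $(-1)^j=T_{2d}(1+16s_j)$. Hence

$$\sum_j|\mathcal L_j(\theta)|=T_{2d}(1+16\theta)\le\cosh\big(2d\sqrt{32\theta}\big)\le e^{64d^2\theta}\le1+72d^2\theta.$$

The weighted sum is thus at most $72d^2\theta+8d\theta$. ■

**Lemma 13** *Let ψ be a polynomial with nonnegative coefficients, and let $\|v\|\le1/2$ and $|o|\le1/2$. The norm of $x\mapsto\psi(\langle v,x\rangle+o)$ in the Hilbert space of $\kappa^*$ is at most $\sqrt2\,\psi(5/4)$.*

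**Proof** Since $\kappa^*(x,x')=\sum_{j\ge0}2^{-j-1}\langle x,x'\rangle^j$, the function $\langle v,\cdot\rangle^j$ has norm at most $\sqrt2(\sqrt2\|v\|)^j$. Expanding and applying the triangle inequality gives the bound $\sqrt2\,\psi(|o|+\sqrt2\|v\|)$. ■

**Lemma 14** *For every $n\ge1$, there is a nondecreasing polynomial $\psi_n$ with nonnegative coefficients such that:*

1. *$0\le\psi_n\le1$ on $[-1,0]$;*
2. *$\psi_n'(s)\ge n^2/4$ for $|s|\le1/(8n^2)$;*
3. *$\sqrt2\,\psi_n(5/4)\le2^{9n}$.*

**Proof** Let $P(s)=U_{n-1}(1+s)/n$ and

$$\psi_n(s)=\frac{n^2}2\int_{-1}^sP(u)^4\,du.$$

The roots of P are negative, so P and $\psi_n$ have nonnegative coefficients.

On $[-1,1]$, $|U_{n-1}(x)|\le\min(n,(1-x^2)^{-1/2})$. Hence $P(u)^4\le\min(1,(n^2u)^{-2})$ on $[-1,0]$, and integration gives the first property.

We have $P(0)=1$ and $P\ge1$ on $[0,\infty)$. Markov's inequality for derivatives gives $P(s)\ge1-n^2|s|$ on $[-1,0]$. The second property follows from $(7/8)^4\ge1/2$.

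Finally, $U_{n-1}(9/4)\le(9/2)^{n-1}$. Thus $\psi_n(5/4)\le1+\frac58\,2^{9(n-1)}$, which gives the third property. ■

**Lemma 15** *Consider a rooted tree with n leaves whose internal nodes have at least two children. For each internal node, count the leaves below it that are not below one chosen child with the most leaves. The product of these counts is at most $3^{n-1}/n$.*

**Proof** We use induction on n, the case $n=1$ being clear. Let the children of the root have $n_1\ge\dots\ge n_k$ leaves. The count at the root is at most $(k-1)n_2$, and $n\le kn_1$. The product is therefore at most

$$(k-1)\,n_2\,\frac{3^{n-k}}{n_1n_2}\le\frac{k(k-1)\,3^{n-k}}n\le\frac{3^{n-1}}n.\qquad■$$
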